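# Asynchronous Polyak–Łojasiewicz Optimization with a Timing-Independent Limit: A √n Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Polyak–Łojasiewicz (PL) condition, fully asynchronous algorithms converge linearly, but the minimizer they reach may depend on which nodes are slow. We study the cost of removing this dependence. There are $n$ nodes with $\beta$-smooth local functions and exact gradients. The sum satisfies the PL condition with constant $\alpha$, the ratio $\beta/\alpha$ exceeds an absolute constant, and the dimension is unrestricted. The response times $\tau_1\ge\dots\ge\tau_n$ are fixed. Put $\kappa=n\beta/\alpha$ and $\tau_\star=\max_q\tau_q\sqrt{q/n}$. Consider any randomized algorithm whose limit, given its seed, does not depend on how these times are assigned to the nodes. We prove that it needs worst-case time $\Omega(\kappa\tau_\star\log(1/\varepsilon))$ to approach that limit to relative accuracy $\varepsilon\le1/10$. For $\varepsilon\le1/\kappa$, a synchronous sampling method matches this bound within a factor $O(\log^{3/2}n)$, and within a constant when there are two speeds. Without the requirement, the mean response time suffices in place of $\tau_\star$, so a single straggler can create a gap of order $\sqrt n$. For convex sums, a timing-independent limit is attainable at the mean response time with one extra logarithmic factor.

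**Index Terms:** Fully asynchronous, distributed optimization, reproducibility, lower bound, Polyak–Łojasiewicz condition.

## I. Introduction

When data are spread over $n$ computing nodes, many learning and control tasks take the form

$$\min_{x\in\mathbb R^d}\ f(x):=\sum_{i=1}^n f_i(x),\tag{1}$$

where only node $i$ can evaluate $f_i$. A method that waits for all nodes at every step runs at the pace of the slowest one. Fully asynchronous methods proceed with whatever information has arrived.

Zhang and You [1] proposed such a method for directed networks, the asynchronous push-pull gradient algorithm (APPG). They showed that all nodes converge linearly to a common minimizer under the PL condition, and observed experimentally that one slow core does little harm. They also noted that the PL condition allows many minimizers. The nodes agree within a run, but a second run with a different slow core may end elsewhere. This raises the question of whether an algorithm can keep its robustness to stragglers and always reach the same solution.

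We show that in the worst case it cannot. Call an algorithm *reproducible* if, for a fixed random seed, its limit does not depend on which nodes are slow. This asks little, since the queries and iterates may still depend on timing. For strongly convex problems, every convergent algorithm is reproducible.

Under the PL condition, however, we prove that the running time of a reproducible algorithm is governed by the *root mean square* of the response times, up to logarithmic factors. Unrestricted algorithms achieve the *arithmetic mean*, which can be smaller by a factor of order $\sqrt n$. The lower bound holds for randomized first-order algorithms with exact gradients and free communication, in sufficiently high dimension and for $\beta/\alpha$ above an absolute constant. An algorithm that beats it has two limits whose distance is a constant fraction of the initial distance to the solution set.

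The bound is nearly attained by a method that waits at a barrier in every step and never looks at a clock. Once the limit must be reproducible, reacting to timing therefore improves the worst-case time by at most logarithmic factors.

Section II discusses earlier work. Section III gives the model and the barrier method, and Section IV states the results. Section V builds the hard problem, Section VI proves the lower bound, and Section VII proves the upper bounds. Section VIII concludes.

## II. Related Work

Fully asynchronous methods for directed networks include asynchronous gradient-push [2], ASY-SONATA [3] and APPG [1]. Optimal running times under fixed computation times were studied in [4], [5], and [6] examines when synchronous stochastic methods are nearly optimal. These works do not require different runs to return the same solution. The dependence on the slowest node in the heterogeneous lower bound of [4] arises when only the sum is assumed smooth. As in [1], we assume that each $f_i$ is smooth.

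Independence of timing is the defining property of Kahn's process networks [7]. Canonical outputs are also the subject of pseudo-deterministic algorithms [8] and replicable learning [9]. In optimization, Ahn et al. [10] and Zhang et al. [11] study reproducibility for convex problems with inexact gradients or initial points. Here the oracles are exact and only the timing varies.

The closest lower bounds count oracle calls under the PL condition [12]–[14]. In particular, Peng, Tang and Jia [14] prove that randomized algorithms need $\Omega(\sqrt n\,\kappa\log(1/\varepsilon))$ calls in total when $\kappa\ge\sqrt n$. A total count does not give our result, because fast nodes can supply almost all of the calls. We must force the calls onto the slow nodes, which by Theorem 3(a) is impossible without reproducibility.

We borrow geometrically shrinking stages from [12], [14], and flat regions combined with a random rotation from [15], [16]. The new ingredient is a solution set in which every point records which nodes helped to find it. Our upper bounds adapt known methods: nested variance reduction [17], incremental aggregated gradients [18], and the proximal point method [19], which is also used for reproducibility in [11].

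**Notation.**

- $\|\cdot\|$ is the Euclidean norm, $[m]=\{1,\dots,m\}$, and $\mathbf 1$ is the all-ones vector.
- $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$, entrywise. $\mathbb I\{\cdot\}$ is an indicator.
- A function is $L$-smooth if its gradient is $L$-Lipschitz.
- $c$ and $C$ are positive absolute constants that may change between occurrences.

## III. Reproducible Algorithms

### A. Problem formulation

**Assumption 1.**

(a) Each $f_i$ is $\beta$-smooth, and $n\ge2$.

(b) The set $\mathcal X^\star$ of minimizers of $f$ is nonempty, and $2\alpha(f(x)-f^\star)\le\|\nabla f(x)\|^2$ for all $x$.

(c) $\beta\ge C_0\alpha$, where $C_0\ge2$ is an absolute constant fixed in Section VI-A.

A *problem* is a tuple $(f_i)$ satisfying Assumption 1 in any finite dimension. Algorithms start at $0$. We write $R=\operatorname{dist}(0,\mathcal X^\star)$ and $\kappa=n\beta/\alpha$.

Fix response times $\tau_1\ge\dots\ge\tau_n>0$. A *placement* is a permutation $\sigma$ of $[n]$. Under $\sigma$, a query $x$ sent to node $i$ returns $(f_i(x),\nabla f_i(x))$ after time $\tau_{\sigma(i)}$.

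An *algorithm* issues queries and maintains an output $x^\sigma(t)$. Its decisions are measurable functions of a random seed $\omega$, the time, and the answers received. It may know $\alpha$, $\beta$, the response times and even $\sigma$. It may have many queries pending at one node. We require only that the number of queries issued by time $t$ have a finite bound $Q(t)$, independent of the dimension, the seed and the answers.

This model can simulate a first-order method over any directed network, including APPG, in which an evaluation at node $i$ takes time $\tau_{\sigma(i)}$. The output is then the state of any one node. Conversely, our algorithms keep at most one query pending per node. They run over any strongly connected digraph with node identifiers if one node coordinates and the response times include relaying.

**Definition 1.** An algorithm is *convergent* if, for every problem and placement, $x^\sigma(t)$ converges almost surely to some $x^\sigma_\infty\in\mathcal X^\star$. It is *reproducible* if, in addition, for every problem and almost every seed, $x^\sigma_\infty$ is the same for all $\sigma$. Its time $T(\varepsilon)$ is the infimum of those $t$ for which

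$$\mathbb P\big(\|x^\sigma(t)-x^\sigma_\infty\|\le\varepsilon R\big)\ge\tfrac12\quad\text{for all problems and placements.}$$

### B. The nested barrier method

Let $J=\lceil\log_2\sqrt n\rceil$, and choose batch sizes satisfying

$$\sum_{j=0}^{J-1}4^j/b_j\le\tfrac14.\tag{2}$$

The default choice is $b_j=4J\cdot4^j$.

**Algorithm 1.** Set $x_0=0$. For $k=0,1,\dots$:

1. If $2^J$ divides $k$, wait for all nodes and set $G_k=\frac1n\sum_i\nabla f_i(x_k)$.
2. Otherwise, let $2^j$ be the largest power of two dividing $k$, and put $k'=k-2^j$. Use the seed to draw a list $\mathcal B_k$ of $b_j$ independent uniform nodes. Wait for all of them and set
$$G_k=G_{k'}+\frac1{b_j}\sum_{i\in\mathcal B_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k'})\big).$$
3. Set $x_{k+1}=x_k-G_k/(2\beta)$ and make it the output.

The estimator is of the nested type introduced in [17]. The entire sequence of iterates is determined by the problem and the seed.

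### C. The idea behind the factor √n

Suppose that there is one straggler. It holds only a $1/n$ share of the total smoothness, so its gradient may be about $n$ steps old. Over $\kappa$ steps, an asynchronous method therefore consults it about $\kappa/n$ times. Algorithm 1 treats all nodes alike and consults each of them about $\kappa/\sqrt n$ times, up to logarithms.

Our hard problem has about $\kappa/\sqrt n$ stages for each constant-factor gain in accuracy. A stage can be passed with the help of any three quarters of the nodes, so the straggler can always be bypassed. Different choices of helpers, however, lead in orthogonal directions. Any particular minimizer involves most nodes in a constant fraction of the stages. If one of those nodes is slow in the next run, the algorithm must either wait for it repeatedly or go to another minimizer.

## IV. Time Complexity of Reproducible Algorithms

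Define

$$\tau_{\rm avg}=\frac1n\sum_i\tau_i,\qquad \tau_\star=\max_{q\in[n]}\tau_q\sqrt{q/n}.$$

Since $\tau_\star^2\le\frac1n\sum_i\tau_i^2\le(1+\ln n)\tau_\star^2$, the quantity $\tau_\star$ is the root mean square up to a logarithmic factor. Our main result is the following.

**Theorem 1.** Under Assumption 1, there is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1/10$ and $t\le c_0\kappa\tau_\star\ln(1/\varepsilon)$. For every convergent algorithm and every placement $\sigma'$, there are a problem and a placement $\sigma$ such that two runs with the same seed satisfy

$$\mathbb P\big(\|x^\sigma(t)-x^{\sigma'}_\infty\|>\varepsilon R\big)>\tfrac12 .$$

In particular, every reproducible algorithm has $T(\varepsilon)\ge c_0\kappa\tau_\star\ln(1/\varepsilon)$.

Taking $\varepsilon=1/10$ and using the triangle inequality shows that faster algorithms are not even approximately reproducible.

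**Corollary 1.** Under Assumption 1, let $t\le c_0\kappa\tau_\star$. Suppose that a convergent algorithm satisfies $\|x^\sigma(t)-x^\sigma_\infty\|\le R/20$ with probability at least $3/4$ for all problems and placements. Then, for some problem and two placements, $\|x_\infty^\sigma-x_\infty^{\sigma'}\|>R/20$ with probability greater than $1/4$.

**Theorem 2.** Under Assumption 1, Algorithm 1 is reproducible. With the default batches and $\varepsilon\le1/10$,

$$T(\varepsilon)\le CJ^{3/2}\kappa\tau_\star\ln(\kappa/\varepsilon).$$

If $q$ nodes have time $\tau\ge1$ and the others have time $1$, batches depending only on $n$ and $q$ remove the factor $J^{3/2}$.

The last result provides the comparison. Part (a) follows from a standard delayed-gradient argument, which we include for completeness.

**Theorem 3.** Under Assumption 1, the following hold for all $\varepsilon\le1/10$.

(a) A deterministic convergent algorithm has $T(\varepsilon)\le C\kappa\tau_{\rm avg}\ln(\kappa/\varepsilon)$.

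(b) On problems whose sum $f$ is convex, a deterministic reproducible algorithm has $T(\varepsilon)\le C\kappa\tau_{\rm avg}\ln^2(\kappa/\varepsilon)$.

For example, let one node have time $\tau\ge n$ and the others time $1$, and let $\varepsilon\le\min\{1/10,1/\kappa\}$. The times are then as follows.

| Algorithms | Time in units of $\kappa\ln(1/\varepsilon)$ |
|---|---|
| Synchronous gradient descent | $O(\tau)$ |
| Best reproducible algorithm | $\Theta(\tau/\sqrt n)$ |
| Best convergent algorithm | $O(\tau/n)$ |

## V. The Quorum Tree

### A. Construction of the tree

Fix positive integers $m,N,M$ and put $s=\sqrt m$. The nodes will be divided into $m$ groups. A *quorum* is a member of

$$\mathcal S=\{S\subseteq[m]:|S|\ge3m/4\}.$$

The vertices at depth $\ell$ are the words $v=(S_1,\dots,S_\ell)\in\mathcal S^\ell$. The children of $v$ are the words $vS$ with $S\in\mathcal S$.

Level $\ell\in[M]$ has variables $w_\ell=(u_\ell,y_\ell)$ of two kinds:

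- *keys* $u_\ell=(u_{v,j})$, indexed by $v\in\mathcal S^{\ell-1}$ and $j\in[m]$;
- *states* $y_\ell=(y_v)$, indexed by $v\in\mathcal S^\ell$.

The root has the constant state $5s$. Put $\nu_\ell=\|(y_\ell)_+\|$, so that $\nu_0=5s$. Let $D$ be the total number of variables.

We use two small absolute constants $\rho,\delta\in(0,1/10]$, chosen in Section VI-B. Set

$$\eta=\frac{\rho}{2\sqrt D},\qquad r_\ell=e^{-\ell/N},\qquad z_\ell=r_\ell(w_\ell+\eta\mathbf 1).$$

The hard function has argument $z=(z_1,\dots,z_M)\in\mathbb R^D$, but we express it through $w$. Note that $z=0$ corresponds to $w=-\eta\mathbf 1$.

For a group $j$, the *$j$-rank* of $y_v$ is the number of quorums in $v$ that contain $j$. The $j$-rank of $u_{v,i}$ is that number plus $\mathbb I\{i=j\}$.

### B. The local functions over the tree

Define $A$ on $[0,\infty)$ by $A(5s)=0$ and $A'(\nu)=-\min\{\nu,1,5s-\nu\}$. Let

$$P_\ell=A(\nu_\ell)+\tfrac12\|(w_\ell+2\eta\mathbf 1)_-\|^2 .$$

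This term drives a nonzero positive state toward norm $5s$. It does not depend on variables lying in $(-2\eta,0)$.

Fix three $C^\infty$ functions on $\mathbb R$:

- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.
- $\theta$ takes values in $[0,\pi/2]$, equals $0$ on $(-\infty,1]$, and equals $\pi/2$ on $[2,\infty)$.
- $h$ is nonincreasing, satisfies $h(\xi)=-\xi$ on $[-2,2]$, and is constant on each of $(-\infty,-3]$ and $[3,\infty)$.

Let $g(a,b)=a^2h(b/a)$ for $a>0$, and $g(a,b)=0$ for $a\le0$.

Consider a vertex with state $y$, keys $u\in\mathbb R^m$ and child states $y'\in\mathbb R^{\mathcal S}$. Put $a=y_+/s$. For $y\le0$ set $E^j=0$. For $y>0$ set

$$\psi_S=a\prod_{i\in S}\sin\theta(u_i/a)\prod_{i\notin S}\cos\theta(u_i/a),\qquad Z=\sum_{S\in\mathcal S}g(\psi_S,y'_S),$$

$$E^j=g(y,u_j)+\sum_{i=1}^m\mathbb I\{u_i>0\}\Big[\frac{g(a,u_i)}s-\frac{g(y,u_i)}m\Big]+Z.\tag{3}$$

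The bracket vanishes for $|u_i|\le2a$, so the indicator creates no kink. Only group $j$ sees key $j$ while that key is slightly negative. The term $Z$ pushes child $S$ upward only when all keys in $S$ are positive.

For $y>0$, the average $E=\frac1m\sum_jE^j$ is

$$E=\sum_{i=1}^mK(y,u_i)+Z,\qquad K(y,b)=\begin{cases}g(y,b)/m,&b\le0,\\ g(a,b)/s,&b>0.\end{cases}\tag{4}$$

Write $E_v^j$ for (3) evaluated at vertex $v$, and define

$$\Gamma_\ell=\chi(\nu_{\ell-1}/s-5)\,\chi(\nu_\ell/s),\qquad H^j_\ell=\Gamma_\ell\sum_{v\in\mathcal S^{\ell-1}}E^j_v,$$

$$F^j(z)=\sum_{\ell=1}^Mr_\ell^2\,(P_\ell+\delta H^j_\ell).$$

Call level $\ell$ *active* if $3s\le\nu_{\ell-1}\le7s$ and $\nu_\ell\le2s$. At a point where it is not active, $H_\ell^j$ vanishes on a neighborhood. Two consecutive levels are never both active.

Finally, let $U\in\mathbb R^{d\times D}$ have orthonormal columns, and put $B=44s\sqrt D$. For a large absolute constant $\Lambda$, set

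$$\varphi^j(x)=\chi\Big(\frac{\|x\|}{2B}\Big)F^j(U^{\mathsf T}x)+\Lambda(\|x\|-B)_+^2 .\tag{5}$$

We write $H_\ell$, $F$ and $\varphi$ for the averages over $j$. The *variables of $x$* are the entries of the vector $w$ corresponding to $z=U^{\mathsf T}x$.

## VI. Proof of Theorem 1 via Ranks

### A. Outline of the proof

The argument uses three lemmas, proved in Sections VI-C to VI-E. The first shows that the construction is admissible.

**Lemma 1.** There is an absolute constant $C_1\ge1$ such that each $\varphi^j$ is $C_1$-smooth and

$$0=\min\varphi\le\varphi(x)\le C_1sN\|\nabla\varphi(x)\|^2\quad\text{for all }x.$$

Every minimizer has $\|x\|\le B$ and $\nu_\ell=5s$ for all $\ell$. Some minimizer has $\|x\|^2\le13s^2N$.

The second shows that every minimizer depends heavily on most groups.

**Lemma 2.** For each minimizer $x^\star$ of $\varphi$, at least $3m/5$ groups $j$ have the following property. If all variables of $x$ with $j$-rank above $M/8$ are negative, then $\|x-x^\star\|^2\ge2s^2Mr_M^2$.

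The third shows that high ranks take time to reach.

**Lemma 3.** Let the nodes of each group $i$ hold a fixed multiple of $\varphi^i$, and let any remaining nodes hold $0$. Fix an algorithm, a time $t$, and a placement in which every node of group $j$ has response time at least $\tau$. Let $U$ be uniformly random and independent of $\omega$. If $d$ is large enough, then with probability at least $19/20$, either $\|x(t)\|>4B$ or all variables of $x(t)$ with $j$-rank above $t/\tau$ are negative.

*Proof of Theorem 1.* Choose $q$ with $\tau_\star=\tau_q\sqrt{q/n}$, and form $m=\lfloor n/q\rfloor$ groups of $q$ nodes. Give the nodes of group $j$ the function $(\beta/C_1)\varphi^j$, and give the remaining nodes $0$. Set

$$C_0=4C_1^2,\qquad N=\Big\lfloor\frac{\kappa}{C_0s}\Big\rfloor,\qquad M=\Big\lfloor\frac N2\ln\frac1\varepsilon\Big\rfloor .$$

Assumption 1(c) gives $N\ge1$. Since $\varepsilon\le1/10$, we have $M\ge N$. Also $r_M^2\ge\varepsilon$.

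The sum is $f=(\beta qm/C_1)\varphi$, and $qm\ge n/2$. By Lemma 1,

$$f-f^\star\le\frac{2C_1^2sN}{n\beta}\|\nabla f\|^2\le\frac1{2\alpha}\|\nabla f\|^2 .$$

Thus Assumption 1 holds for every $U$, with $R\le B$ and $R^2\le13s^2N$. Since $s\le\sqrt{n/q}$,

$$\frac{M\tau_q}8\ge\frac{\kappa\tau_\star}{64C_0}\ln\frac1\varepsilon .$$

Take $c_0=1/(64C_0)$, so that $t/\tau_q\le M/8$.

Let $\sigma_j$ be a placement that gives group $j$ the $q$ largest times. Draw $U$ and $j$ uniformly, independently of each other and of $\omega$. The minimizer $x^\star=x_\infty^{\sigma'}$ depends only on $(U,\omega)$. Hence $j$ has the property of Lemma 2 with probability at least $3/5$. For large $d$, the conclusion of Lemma 3 fails under $\sigma_j$ with probability at most $1/20$.

With probability at least $11/20$, therefore, either $\|x^{\sigma_j}(t)-x^\star\|>3B>\varepsilon R$, or

$$\|x^{\sigma_j}(t)-x^\star\|^2\ge2s^2N\varepsilon>13s^2N\varepsilon^2\ge\varepsilon^2R^2 .$$

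By averaging, some fixed $U$ and $j$ give probability at least $11/20$ over the seed. ∎

### B. Two useful propositions

Derivatives of $P_\ell$, $E^j$ and $H_\ell^j$ are taken in $w$, and derivatives of $F^j$ in $z$.

The map $b\mapsto A'(\|b\|)b/\|b\|$ is $1$-Lipschitz, because $|A''|\le1$ almost everywhere and $|A'(\nu)|\le\nu$. Hence $P_\ell$ is $2$-smooth. Put $p_\ell=\|\nabla P_\ell\|$ and $p_0=0$. The gradients of the two terms of $P_\ell$ have disjoint supports, so

$$p_\ell^2=A'(\nu_\ell)^2+\|(w_\ell+2\eta\mathbf 1)_-\|^2,\qquad \|(w_\ell)_-\|\le p_\ell+\rho.\tag{6}$$

The first proposition shows that, although one $H_\ell^j$ can have a gradient of order $s$, the average has a much smaller one.

**Proposition 1.** Each $H_\ell^j$ is $C$-smooth, and $\|\nabla_uZ\|\le C\|y'\|$. At an active level,

$$-Cs\le H_\ell\le C(s+p_\ell),\qquad\|\nabla H_\ell\|\le C(1+p_\ell).\tag{7}$$

The constants do not depend on $\rho$ or $\delta$.

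*Proof.* We treat $g$, $Z$, one vertex and one level in turn.

*The function $g$.* For $a>0$ and $\xi=b/a$, we have $\partial_ag=a(2h-\xi h')$ and $\partial_bg=ah'$. The second derivatives are $h''$, $h'-\xi h''$ and $2h-2\xi h'+\xi^2h''$, all of which are bounded. Thus, for $a\ge0$,

$$|g|\le Ca\min\{a,|b|\},\qquad\|\nabla g\|\le Ca,\qquad|\partial_ag|\le C|b|,\qquad\partial_bg\le0,\tag{8}$$

and $g$ is $C$-smooth on $\mathbb R^2$. Moreover, $g=-ab$ when $|b|\le2a$, and $g\ge0$ when $b\le0$.

*The term $Z$.* Let $\Phi(\xi)=\bigotimes_{i=1}^m(\cos\theta(\xi_i),\sin\theta(\xi_i))$, a unit vector indexed by the subsets of $[m]$. Rotating different sets of its factors by $\pi/2$ produces orthonormal vectors. It follows that

$$\|\Phi'(\xi)[\zeta]\|\le C\|\zeta\|,\qquad\|\Phi''(\xi)[\zeta,\zeta]\|\le C\|\zeta\|^2,$$

with $C$ independent of $m$. Only indices with $\xi_i\in[1,2]$ contribute to these derivatives.

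For $y>0$, the vector $\psi$ is the restriction of $a\Phi(\xi)$ to $\mathcal S$, where $\xi=u/a$. Let $\tilde\xi$ be $\xi$ with its entries outside $[1,2]$ set to zero, so that $\|\tilde\xi\|\le2s$. For a direction $(\dot y,\dot u)$, put $\zeta=\dot u-\tilde\xi\dot y/s$. The first two derivatives of $a\Phi(u/a)$ in this direction are

$$(\dot y/s)\Phi+\Phi'[\zeta]\qquad\text{and}\qquad a^{-1}\Phi''[\zeta,\zeta].$$

Since $\|\zeta\|\le\|\dot u\|+2|\dot y|$, we obtain $\|\psi\|\le a$, $\|\psi'\|\le C$ and $\|\psi''\|\le C/a$. The chain rule and (8) give

$$|Z|\le Ca^2,\qquad\|\nabla Z\|\le Ca,\qquad\|\nabla_uZ\|\le C\|y'\|.$$

They also bound the local Lipschitz constant of $\nabla Z$ by $C+Ca\cdot C/a\le C$.

*One vertex.* On $y>0$, the second derivative of the middle term of (3) in direction $(\dot y,\dot u)$ is bounded in absolute value by

$$\frac Cs\sum_i\Big(\frac{\dot y^2}m+\dot u_i^2\Big)+\frac Cm\sum_i(\dot y^2+\dot u_i^2)\le C(\dot y^2+\|\dot u\|^2).$$

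Hence $E^j$ is $C$-smooth on $y>0$. By (8), $|E^j|\le Cy^2$ and $\|\nabla E^j\|\le Cy$ there, so its extension by zero is $C$-smooth everywhere.

For the average, apply (8) to (4). The keys with $u_i>0$ contribute at most $Csa^2$ to $|E|$ and at most $Ca$ to $|\partial_yE|$. The keys with $u_i\le0$ contribute a nonnegative value of at most $Ca\|u_-\|$, and at most $C\|u_-\|/s$ to $|\partial_yE|$. Every key has $|\partial_{u_i}K|\le Ca/s$. Therefore

$$-Csa^2\le E\le C(sa^2+a\|u_-\|),\qquad\|\nabla E\|\le C(a+\|u_-\|).\tag{9}$$

*One level.* Different vertices of the same depth use disjoint variables. Thus $\sum_vE_v^j$ is $C$-smooth. At an active level its absolute value is at most $Cs^2$ and its gradient has norm at most $Cs$. The gate $\Gamma_\ell$ is $(C/s^2)$-smooth and satisfies $\|\nabla\Gamma_\ell\|\le C/s$. The product rule shows that $H_\ell^j$ is $C$-smooth.

Finally, $\sum_va_v^2\le49$ at an active level. Summing (9) and using (6) and the Cauchy–Schwarz inequality gives (7). ∎

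The second proposition rules out cancellation in the gradient.

**Proposition 2.** For suitable absolute constants $\rho$ and $\delta$, we have $F\ge\frac12\sum_\ell r_\ell^2P_\ell$ and

$$\|\nabla F\|^2\ge c\,\Sigma,\qquad\Sigma:=\sum_{\ell=1}^Mr_\ell^2\big(p_\ell^2+\mathbb I\{\ell\text{ is active}\}\big).$$

*Proof.* At an active level, $P_\ell\ge A(2s)\ge2s$. The first claim therefore follows from (7) for small $\delta$.

The pairs $\{\ell-1,\ell\}$ with $\ell$ active are disjoint. A level $\ell$ outside all such pairs has $\|\nabla_{z_\ell}F\|=r_\ell p_\ell$. Now fix an active $\ell$ and put $\bar p=(p_{\ell-1}^2+p_\ell^2)^{1/2}$. Since $r_\ell\le r_{\ell-1}\le er_\ell$, it suffices to show that the gradient on this pair has norm at least $cr_\ell(1+\bar p)$. Only $P_{\ell-1}$, $P_\ell$ and $H_\ell$ contribute to it.

*Case 1: $\bar p\ge\rho$.* By (7), the norm is at least $r_\ell(\bar p-C\delta(1+\bar p))$. This is at least $r_\ell\bar p/2$ when $\delta$ is small relative to $\rho$.

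*Case 2: $\bar p<\rho$.* By (6), $|\nu_{\ell-1}-5s|<\rho$ and $\nu_\ell<\rho$. Hence $\Gamma_\ell=1$ nearby, and all partial derivatives of $P_\ell$ are nonpositive. Moreover,

$$\sum_{v\in\mathcal S^{\ell-1}}a_v^2\ge24,\qquad\|(u_\ell)_-\|\le2\rho,\qquad\|y_\ell\|\le3\rho .$$

Call a vertex of depth $\ell-1$ *good* if it has $a>0$, $\|u_-\|\le\rho a$ and $\|y'\|\le\rho a$. The other vertices contribute at most $4+9$ to $\sum_va_v^2$, so the good ones contribute at least $11$. At a good vertex there are two possibilities.

(i) At least $3m/4$ keys satisfy $u_i\ge2a$. Then $\Phi(u/a)$ is supported on $\mathcal S$, so $\|\psi\|=a$. Each $\partial Z/\partial y'_S$ is nonpositive, and it equals $-\psi_S$ when $|y'_S|\le2\psi_S$. The remaining $S$ have $\sum\psi_S^2\le\|y'\|^2/4\le a^2/4$. Hence

$$\|\nabla_{y'}(P_\ell+\delta H_\ell)\|\ge\delta a/2 .$$

(ii) More than $m/4$ keys lie in $[-\rho a,2a)$. For these keys $\partial_{u_i}K=-a/s$, and for all keys $\partial_{u_i}K\le0$. Proposition 1 gives $\|\nabla_uZ\|\le C\rho a$. Choose $\rho$ so that this is at most $a/4$. Then

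$$\|\nabla_u(P_\ell+\delta H_\ell)\|\ge\delta a/2-\delta a/4=\delta a/4 .$$

Summing over the good vertices gives $\|\nabla_{z_\ell}F\|^2\ge\frac{11}{16}\delta^2r_\ell^2$. We fix $\rho$ as in (ii), and then choose $\delta$. ∎

### C. Proof of Lemma 1

*Smoothness and minimizers.* Each level occurs in at most two of the terms $H_\ell^j$, and $r_\ell\le r_{\ell-1}$. By Proposition 1, $F^j$ is therefore $C$-smooth.

By Proposition 2, $F\ge0$, and $F=0$ forces every $P_\ell$ to vanish, so that $\nu_\ell=5s$. Conversely, if every $P_\ell$ vanishes, then no level is active, and all $F^j$ and $\nabla F^j$ vanish.

One such point $z^\star$ has one state equal to $5s$ at each level and all other variables equal to $-\eta$. It satisfies

$$\|z^\star\|^2=(5s+\eta)^2\sum_\ell r_\ell^2\le26s^2\min\{M,N/2\}\le\min\{B^2,13s^2N\}.$$

*The PL inequality for $F$.* We have $A(\nu)\le5sA'(\nu)^2$ for $\nu\ge1$, and $A(\nu)\le5s$ for $\nu<1$. Together with (6) and (7), this gives

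$$F\le Cs\,\Sigma+5s\sum_{\ell:\,\nu_\ell<1}r_\ell^2 .$$

If the last sum is nonempty, let $\ell_0$ be its first index. The sum is then at most $2Nr_{\ell_0}^2$. Since $\nu_{\ell_0-1}\ge1$, either $\ell_0$ is active or $p_{\ell_0-1}\ge1$. In both cases $r_{\ell_0}^2\le\Sigma$. Proposition 2 now gives

$$F\le CsN\|\nabla F\|^2.\tag{10}$$

*The radial term.* We first check two signs.

If a variable is negative, the corresponding partial derivative of $F$ is nonpositive. Indeed, the gates and $\psi$ do not depend on it locally, a negative state switches off its own vertex, and $\partial_bg\le0$.

If a variable exceeds $21s$, that derivative is nonnegative. For a state, neither adjacent term $H_\ell$ is active and $A'>0$. For a key at an active level, we have $a\le7$, so $K$ and $\psi$ are locally constant in it.

Consequently, an entry of $z$ and the corresponding entry of $\nabla F$ can have opposite signs only when the former lies in $[0,22s]$. Hence

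$$\langle\nabla F(z),z\rangle\ge-22s\sqrt D\,\|\nabla F(z)\|=-\tfrac B2\|\nabla F(z)\|.\tag{11}$$

Put $\mu=2\Lambda(\|x\|-B)_+$. For $\|x\|\le2B$, we have $\varphi=F+\mu^2/(4\Lambda)$ and $\nabla\varphi=U\nabla F+\mu x/\|x\|$. By (11),

$$\|\nabla\varphi\|^2\ge\|\nabla F\|^2+\mu^2-\mu\|\nabla F\|\ge\tfrac12\big(\|\nabla F\|^2+\mu^2\big).$$

The PL inequality on this ball follows from (10).

Comparison with $z^\star$ gives $|F^j|\le CB^2$ and $\|\nabla F^j\|\le CB$ on $\|z\|\le4B$. The first term of (5) therefore obeys the same bounds everywhere and is $C$-smooth. For $\|x\|\ge2B$ and $\Lambda$ large, it follows that $\|\nabla\varphi\|\ge\Lambda\|x\|/2$ and $\varphi\le(C+\Lambda)\|x\|^2$. This proves the PL inequality outside the ball. The second term of (5) is $2\Lambda$-smooth.

Finally, $\varphi(x)=0$ exactly when $\|x\|\le B$ and $F(U^{\mathsf T}x)=0$. The point $Uz^\star$ satisfies both conditions. ∎

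### D. Proof of Lemma 2

Let $v\in\mathcal S^\ell$ with $\ell>M/2$. On average over $j$, group $j$ is absent from at most $\ell/4$ quorums of $v$. By Markov's inequality, at most one third of the groups are absent from $3\ell/4$ or more. Thus the $j$-rank of $y_v$ exceeds $\ell/4>M/8$ for at least two thirds of the groups.

Give each such $v$ the weight $(y_v^\star)_+^2$, where $y^\star$ denotes the states of $x^\star$. By Lemma 1, the total weight is at least $25s^2M/2$. Let $\pi_j\in[0,1]$ be the share of this weight on states of $j$-rank above $M/8$. The average of the $\pi_j$ is at least $2/3$. Markov's inequality for $1-\pi_j$ shows that $\pi_j\ge1/6$ for at least three fifths of the groups.

For such a group, if $x$ is negative in all these states, then

$$\|x-x^\star\|^2\ge\|U^{\mathsf T}(x-x^\star)\|^2\ge r_M^2\cdot\frac16\cdot\frac{25s^2M}2\ge2s^2Mr_M^2 .\qquad∎$$

### E. Proof of Lemma 3

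In this proof, rank means $j$-rank. For an integer $k\ge0$, let $\Omega_k$ be the open product set on which all variables of rank above $k$ lie in $(-2\eta,0)$.

*Claim.* On $\Omega_k$, each $F^i$ with $i\ne j$ depends only on variables of rank at most $k$. The function $F^j$ depends only on variables of rank at most $k+1$.

The terms $P_\ell$ and $\Gamma_\ell$ ignore variables in $(-2\eta,0)$, so it suffices to examine $E_v^i$.

- If $y_v$ has rank above $k$, then $y_v<0$ and $E_v^i=0$.
- If $y_v$ has rank below $k$, all arguments of $E_v^i$ have rank at most $k$.
- If $y_v$ has rank $k$, the arguments of higher rank are $u_{v,j}$ and the $y_{vS}$ with $j\in S$. They all have rank $k+1$. Since $u_{v,j}<0$, its indicator in (3) vanishes, $\psi$ does not depend on it, and $\psi_S=0$ whenever $j\in S$. These arguments therefore enter only through the term $g(y_v,u_{v,j})$ of $E_v^j$.

This proves the claim.

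Let $U_k$ be $U$ with the columns of rank above $k$ replaced by zero. Call the time interval $[k\tau,(k+1)\tau)$ epoch $k$. Consider an auxiliary run in which a query issued in epoch $k$ is answered from (5) with $U$ replaced by $U_{k+1}$ if it is addressed to group $j$, and by $U_k$ otherwise. Answers from group $j$ arrive in a later epoch. By induction, all queries and outputs in epoch $k$ of this run are functions of $(\omega,U_k)$.

Given $(\omega,U_k)$, each omitted column is uniform on the unit sphere of a subspace of dimension at least $d-D$. Let $x$ be a query or output of epoch $k$ with $\|x\|\le4B$. By Chebyshev's inequality, its inner product with such a column has absolute value at least $\eta r_M$ with probability at most

$$\frac{16B^2}{(d-D)\eta^2r_M^2}.$$

Take a union bound over the epochs up to time $t$, the at most $Q(t)$ queries and the output $x(t)$, and the $D$ columns. For large $d$, with probability at least $19/20$, each of these points either has norm above $4B$ or has its variables in $\Omega_k$, where $k$ is its epoch.

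On this event every auxiliary answer is the true answer. Outside the ball of radius $4B$, (5) does not involve $U$. Inside it, the claim shows that removing the columns changes neither the value nor the gradient. The true run thus coincides with the auxiliary run up to time $t$, and its output has the stated property. ∎

## VII. Proofs of Theorems 2 and 3

### A. A common descent lemma

Let $\bar f=f/n$. This function is $\beta$-smooth and satisfies the PL condition with constant $\alpha/n$.

**Lemma 4.** Let $x_0=0$ and $x_{k+1}=x_k-\gamma G_k$, where $0<\gamma\le1/(2\beta)$ and each $G_k$ is square integrable. Put $\lambda=1-\gamma\alpha/n$ and $e_k=G_k-\nabla\bar f(x_k)$. Suppose that nonnegative numbers $\vartheta_l$ satisfy

$$\mathbb E\|e_k\|^2\le\sum_{l=1}^k\vartheta_l\,\mathbb E\|G_{k-l}\|^2,\qquad\sum_{l\ge1}\vartheta_l\lambda^{-l}\le\tfrac14 .\tag{12}$$

Then $x_k$ converges almost surely to a minimizer, and the remaining path length $L_k=\sum_{l\ge k}\|x_{l+1}-x_l\|$ satisfies $\mathbb EL_k^2\le4\kappa\lambda^kR^2$.

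*Proof.* Let $\Delta_k=\bar f(x_k)-\min\bar f$. Smoothness and the PL condition give

$$\Delta_{k+1}\le\lambda\Delta_k+\tfrac\gamma2\|e_k\|^2-\tfrac\gamma4\|G_k\|^2 .$$

Multiply by $\lambda^{-k-1}$, take expectations, sum, and use (12). For every $k$,

$$\lambda^{-k}\mathbb E\Delta_k+\frac\gamma8\sum_{l<k}\lambda^{-l-1}\mathbb E\|G_l\|^2\le\Delta_0\le\frac{\beta R^2}2 .$$

The Cauchy–Schwarz inequality yields $\mathbb EL_k^2\le8\gamma\Delta_0\lambda^k/(1-\lambda)\le4\kappa\lambda^kR^2$. Hence the path has finite length almost surely. Its limit is a minimizer because $\mathbb E\Delta_k\to0$. ∎

### B. Proof of Theorem 2

In step 2 of Algorithm 1, the increment $e_k-e_{k'}$ has conditional mean zero and conditional second moment at most $\beta^2\|x_k-x_{k'}\|^2/b_j$. Iterating $k\mapsto k'$ uses each $j<J$ at most once and ends at an exact gradient. With $\gamma=1/(2\beta)$, this gives

$$\mathbb E\|e_k\|^2\le\sum_{j<J}\frac{2^j}{4b_j}\sum_{l=1}^{\min\{k,2^{j+1}\}}\mathbb E\|G_{k-l}\|^2 .$$

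Since $\lambda^{2^J}\ge1-\sqrt n/\kappa\ge1/2$, condition (2) implies (12). The algorithm is therefore convergent. It is reproducible because its iterates do not depend on timing.

For $k_\varepsilon=\lceil2\kappa\ln(16\kappa/\varepsilon^2)\rceil$, Lemma 4 and Markov's inequality give $L_{k_\varepsilon}\le\varepsilon R$ with probability at least $3/4$. It remains to bound the duration of these $k_\varepsilon$ steps.

A uniform node has response time at least $\xi$ with probability at most $\tau_\star^2/\xi^2$. The expected largest time in a batch of size $b$ is thus at most

$$\int_0^\infty\min\{1,b\tau_\star^2/\xi^2\}\,d\xi=2\tau_\star\sqrt b .$$

Each sampled node evaluates two gradients, and batch size $b_j$ is used at most $2^{-j}k_\varepsilon$ times. There are at most $1+2^{-J}k_\varepsilon$ full gradients, each taking time $\tau_1\le\sqrt n\,\tau_\star$. The expected duration is at most

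$$Ck_\varepsilon\tau_\star\Big(1+\sum_{j<J}2^{-j}\sqrt{b_j}\Big)\le CJ^{3/2}k_\varepsilon\tau_\star .$$

With probability at least $3/4$, the duration is at most four times this bound. The first claim follows.

For two speeds, put $j_0=\log_2\sqrt{n/q}$ and $b_j=\lceil28\cdot4^j2^{|j-j_0|/2}\rceil$. These batches satisfy (2). The expected largest time in a batch is at most $1+\tau\min\{1,qb_j/n\}$. Summing the geometric series on each side of $j_0$ gives

$$\sum_{j<J}2^{-j}\big(1+\tau\min\{1,qb_j/n\}\big)\le2+C\tau2^{-j_0}\le C\tau_\star .$$

The expected duration is now at most $Ck_\varepsilon\tau_\star$. ∎

### C. Proof of Theorem 3

(a) First collect all gradients at $0$, which takes time $\tau_1\le n\tau_{\rm avg}$. Then take one step with $\gamma=1/(12\beta)$ every $\tau_{\rm avg}$ time units. At step $k$, send $x_k$ to all idle nodes, and let $G_k$ be the average of the latest gradients received from the $n$ nodes.

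Put $d_i=\lceil\tau_{\sigma(i)}/\tau_{\rm avg}\rceil$. Then $d_i\le n$ and $\sum_id_i\le2n$. The gradient of node $i$ is at most $2d_i$ steps old. If $\pi_l$ denotes the fraction of nodes with $2d_i\ge l$, then

$$\|e_k\|\le\beta\gamma\sum_{l=1}^k\pi_l\|G_{k-l}\|,\qquad\sum_l\pi_l\le4 .$$

By the Cauchy–Schwarz inequality, we may take $\vartheta_l=4\beta^2\gamma^2\pi_l$. Since $\pi_l=0$ for $l>2n$ and $\lambda^{2n}\ge1/2$, we have $\sum_l\vartheta_l\lambda^{-l}\le32/144<1/4$. Lemma 4 proves (a).

(b) Let $\Pi(x)$ minimize $f(\cdot)+\frac\alpha2\|\cdot-x\|^2$. For convex $f$, the map $\Pi$ is nonexpansive [19]. The PL condition implies $f-f^\star\ge\frac\alpha2\operatorname{dist}(\cdot,\mathcal X^\star)^2$ [20, Theorem 2]. Combining this with strong convexity of the proximal objective gives, for all $x^\star\in\mathcal X^\star$,

$$\operatorname{dist}(\Pi(x),\mathcal X^\star)^2+\|\Pi(x)-x\|^2+\|\Pi(x)-x^\star\|^2\le\|x-x^\star\|^2 .$$

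Hence $\Pi$ reduces the distance to $\mathcal X^\star$ by a factor of at least $\sqrt2$, and $\|\Pi(x)-x\|\le\operatorname{dist}(x,\mathcal X^\star)$. The points $\Pi^k(0)$ therefore converge to a minimizer $\hat x$ that depends only on $f$, with $\|\Pi^k(0)-\hat x\|\le4\cdot2^{-k/2}R$.

Run stages $k=2,4,8,\dots$, and output the result of the last completed stage. Stage $k$ starts from $0$ and takes $k$ approximate proximal steps. The step from $x$ applies part (a), started at $x$, to the $2\beta$-smooth functions $f_i+\frac\alpha{2n}\|\cdot-x\|^2$ with relative accuracy $2^{-k}$. Their sum is $\alpha$-strongly convex, with unique minimizer $\Pi(x)$.

Since $2^{-1/2}+2^{-k}<1$, the distance to $\mathcal X^\star$ stays at most $R$. Each step thus has error at most $2^{-k}R$. By nonexpansiveness, the stage ends within

$$(k2^{-k}+4\cdot2^{-k/2})R\le6\cdot2^{-k/2}R$$

of $\hat x$, whatever the placement. Stage $k$ takes time at most $C\kappa\tau_{\rm avg}k(k+\ln\kappa)$. Summing up to the first stage with $6\cdot2^{-k/2}\le\varepsilon$ proves (b). ∎

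## VIII. Conclusion

For smooth sums under the PL condition in unrestricted dimension, reaching the same minimizer in every run can be slower than reaching some minimizer, by a factor of order $\sqrt n$. Under Assumption 1 and at high accuracy, a synchronous sampling method is optimal among reproducible algorithms up to a factor $O(\log^{3/2}n)$, and up to a constant for two speeds. For convex sums, reproducibility is compatible with the mean response time, at the cost of one more logarithm.

Three questions remain open. The hard problems have exponentially large dimension, and we do not know the smallest dimension in which the gap appears. The logarithmic gap for general response times is not closed. Finally, Algorithm 1 uses a random seed, and we do not know whether a deterministic reproducible algorithm can improve on the pace of the slowest node in the nonconvex case.
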